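\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\sign}{sign}

\title{\LARGE\bf Long-Horizon Lower Bounds for Learning Polynomial-Size Zero-Sum Games from Fixed Expert Game Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pan and Zhu study a zero-sum game that is, in each of $K$ episodes of $T$ rounds, the same unknown linear combination of $S$ revealed expert games. Under regularity assumptions, their algorithm has saddle-point regret $\tilde{\mathcal O}(S\sqrt{KT})$. If the expert games are fixed in advance and the opponent has one action, the factor $S$ can be replaced by $\sqrt S$, up to logarithms. We show that this improvement fails for games, even when each player has only $S$ actions. Consider $n_1\times n_2$ games with standard Gaussian noise, and let $n=\min\{n_1,n_2,S\}$. For $n$ above an absolute constant and $KT\ge S^6$, we prove that every learner has worst-case regret
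\[
\Omega\big(\min\{K\sqrt{nT},\ n^{1/6}\sqrt{SKT}\}\big).
\]
For $S\times S$ games and $K\ge S^{1/3}$, this is $\Omega(S^{2/3}\sqrt{KT})$. The learner may know all expert games before play begins, and she observes her opponent's actions. The opponent knows the true game, observes the payoffs, and always plays a saddle-point strategy. Under the same conditions, restarting \texttt{Exp3} in each episode is minimax optimal up to logarithms when $n=n_1$ and $K\le S/n^{2/3}$, although it ignores the experts. As a case study, we obtain a lower bound of order $d^{2/3}\sqrt N$ for linear bandits in large dimension $d$, over $N\ge d^{7/3}$ rounds, with a fixed list of at most $d^{4/3}$ arms whose availability is chosen adaptively.
\end{abstract}

\section{INTRODUCTION}

An ensemble of expert games reduces a changing payoff matrix to a single vector of $S$ unknown weights. Pan and Zhu \cite{panzhu} exploit this in their algorithm \texttt{OFULinMat}, which estimates the weights across episodes and plays optimistically. Over $K$ episodes of $T$ rounds, its regret against the value of the game is $\tilde{\mathcal O}(S\sqrt{KT})$. They compare it with \texttt{Exp3}, which starts afresh in each episode and has regret $\tilde{\mathcal O}(K\sqrt{n_1T})$ with $n_1$ rows.

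We ask how far the factor $S$ can be reduced. The classical lower bound of order $S\sqrt{KT}$ \cite{dani} needs exponentially many actions, whereas expert games are explicit matrices. For matrices of moderate size that are fixed before play, the natural guess is $\sqrt{SKT}$ times logarithms. This is the true rate when there is one column \cite{chu,li}. An opponent with several columns still cannot change the matrices, and the learner sees which column he uses.

We show that the guess is wrong by a polynomial factor. For large $S$, $K\ge S^{1/3}$ and $KT\ge S^6$, there is one sequence of $S\times S$ expert games on which every learner has worst-case regret $\Omega(S^{2/3}\sqrt{KT})$. The opponent is of the kind used in the experiments of \cite{panzhu}: he knows the game and plays only saddle-point strategies. He does the damage by choosing \emph{which} saddle-point strategy to play, in response to past noise.

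Our construction makes the learner search repeatedly for one good row among about $n$. A direct encoding spends $n$ expert games on each search. Ours spends about $n^{2/3}$, and has three parts.
\begin{itemize}
\item[1)] The good row is encoded by nearly orthogonal vectors in dimension about $n^{2/3}$. This leaves a small trace in every other row, and together these traces would reveal it.
\item[2)] Each row also carries a background payoff, which is shared by many searches and can enter with either sign. The opponent selects signs for which the learner's estimation error on the background cancels the traces. A key of about $n^{2/3}$ bits determines all the signs.
\item[3)] The opponent enforces his selection by penalizing all other rows. The same few experts certify that the good row is immune to every penalty. Hence the penalties do not lower the value of the game, and $\mathcal O(n)$ columns suffice.
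\end{itemize}

Section~\ref{sec:problem} sets up the model, and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:theory} contains the construction, the results and their proofs. Section~\ref{sec:case} treats arms with changing availability, and Section~\ref{sec:end} states what remains open.

\section{PROBLEM FORMULATION}\label{sec:problem}

\subsection{Games with Fixed Expert Ensembles}

We use the model of \cite{panzhu}. The learner is the maximizing row player, and the opponent is the minimizing column player. Episode $k\in[K]$ has expert games $M^{(k)}_1,\dots,M^{(k)}_S\in[0,1]^{n_1\times n_2}$ and true game
\[
\boldsymbol M^{(k)}=\sum_{s=1}^S\theta^*_sM^{(k)}_s .
\]
Let $z^{(k)}_{ij}\in[0,1]^S$ collect the $(i,j)$ entries of the expert games, so that $\boldsymbol M^{(k)}_{ij}=\langle\theta^*,z^{(k)}_{ij}\rangle$. We call an instance \emph{admissible} if all expert games are fixed before play and
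\begin{equation}\label{eq:admissible}
\|\theta^*\|_2\le1,\qquad \|z^{(k)}_{ij}\|_2\le\tfrac12\quad\text{for all }k,i,j .
\end{equation}
All entries of the true games then lie in $[-\frac12,\frac12]$.

\subsection{Learning Protocol}

In each of the $T$ rounds of episode $k$, the players simultaneously choose a row $i_t$ and a column $j_t$. Both then observe $(i_t,j_t)$ and
\[
r^{(k)}_t=\boldsymbol M^{(k)}_{i_tj_t}+\eta^{(k)}_t ,
\]
where the $\eta_t^{(k)}$ are independent $\N(0,1)$ variables. The opponent may know $\theta^*$, and both players may randomize. The learner may revise her strategy after every round.

Our lower bound grants the learner two further advantages. She knows the expert games of all episodes from the start, and she is told the opponent's mixed strategy before she moves.

\subsection{Performance Metric}

The saddle-point regret is
\[
S\mathcal R=\E\Big[\sum_{k=1}^K\sum_{t=1}^T\big(\val(\boldsymbol M^{(k)})-r^{(k)}_t\big)\Big].
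\]
The \emph{minimax regret} is the infimum over learners of the supremum of $S\mathcal R$ over admissible instances and opponents. A mixed strategy $\nu$ of the opponent is a \emph{saddle-point strategy} for $\boldsymbol M$ if $\max_i(\boldsymbol M\nu)_i=\val(\boldsymbol M)$. Against such strategies, $S\mathcal R$ equals the best-response regret of \cite{panzhu}.

\section{RELATED WORK}\label{sec:related}

\subsection{Matrix Games with Bandit Feedback}

O'Donoghue, Lattimore and Osband \cite{odonoghue} study regret against the value of one unknown matrix. Recent work obtains logarithmic or polylogarithmic instance-dependent bounds for a fixed game, against the pure maximin value \cite{ito} or the mixed value \cite{zhang}. Our question concerns the worst case over sequences of games that share their weights. For fixed expert games of polynomial size, the best published lower bounds known to us come from the one-column case \cite{chu,li}. They have order $\sqrt{SKT}$ up to logarithms.

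\subsection{Linear Models with Adaptive Features}

Adaptive data collection can inflate the error in a single linear functional by a power of the dimension \cite{khamaru,lin}. The closest work to ours is by Jin \cite{jin}. He considers linear contextual bandits in dimension $d$ with $n\le d$ arms per round and $N\ge d^2$ rounds. When the feature vectors may depend on the parameter and the history, he shows that the minimax regret is $n^{1/4}\sqrt{dN}$ up to logarithms.

We take from \cite{jin} the plan of running many hidden-arm problems against one Gaussian posterior, each using a little of the remaining estimation error. His adversary draws new Gaussian feature vectors and makes one of them good by correlating it with that error. In our model this would require the expert games to depend on $\theta^*$ and on past noise, so his lower bound does not apply. Here the features are fixed, and the good row must be good against every column. We therefore fix the good row in advance and use the estimation error to conceal it. Our exponent is smaller than his, and our adversary is much more restricted.

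\subsection{Misspecification and Soft Covering}

Hiding a good arm by means of nearly orthogonal features is standard in lower bounds for misspecified linear models \cite{du,lsw}. There, the model error removes the unwanted inner products. Our model is exactly linear, and the opponent's choices must remove them. The vectors we use are a variant of known constructions from finite planes and Hadamard matrices \cite{wocjan,fickus}. Drawing a key from the posterior of a mixture that approximates a given law is the soft-covering technique of information theory \cite{wyner,cuff}. The last step of our proof adapts the hidden-arm argument of \cite{auer}.

\section{THEORETICAL ANALYSIS}\label{sec:theory}

The basic unit of the construction is a \emph{block} of $q$ \emph{stages}, each lasting $R$ rounds. A block uses $\mathcal O(q^3)$ expert games, and each of its stages is as hard as a bandit with $q^3$ unrelated arms.

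Throughout, $q\ge2^{21}$ is a power of two and $R\ge q$ is an integer. We set
\begin{equation}\label{eq:parameters}
\begin{gathered}
m=q^3,\qquad \alpha=2^{-7},\qquad \gamma=\alpha/64,\qquad \tau=\alpha/q,\\
c=\sqrt{\gamma q/R},\qquad \Delta=qc,\qquad D=2mq\Delta .
\end{gathered}
\end{equation}
The good row will have advantage about $\Delta$, its traces will have size $c$, and $D$ will be the unit of penalty. Note that $\Delta^2R=\gamma m$. We have not optimized the constants.

\subsection{Construction of the Games}

Let $X=\F_q^3$, and call its $m$ elements \emph{sites}.

\begin{lemma}\label{lem:vectors}
There are vectors $y_x\in\{0,\pm1\}^{q^2+q}$ and signs $g_{xx'}\in\{\pm1\}$ such that
\[
\langle y_x,y_{x'}\rangle=q\,\one\{x=x'\}+g_{xx'}\qquad\text{for all }x,x'\in X .
\]
\end{lemma}

\begin{proof}
Index the coordinates by the $q^2$ points of the plane $\F_q^2$ and by $q$ slopes. Let $H$ be a Hadamard matrix of order $q$, indexed by $\F_q$. For $x=(x_1,x_2,x_3)$, give $y_x$ the entry $H_{x_3,t}$ at the point $(t,x_1t+x_2)$ for each $t\in\F_q$. Give it the entry $1$ at the slope $x_1$, and zeros elsewhere. Then $\|y_x\|^2=q+1$.

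If two sites have different slopes, their supports share exactly one coordinate, so the inner product is $\pm1$. If two distinct sites have the same slope, that slope contributes $1$. The points contribute $0$, because either the lines are disjoint or they carry different rows of $H$.
\end{proof}

Next, let $E$ be the union of three disjoint sets $E_1,E_2,E_3$, each of $q^2$ \emph{switches}. A \emph{key} is a vector $\omega\in\{\pm1\}^E$. Each site $x$ is assigned switches $e_1(x)\in E_1$, $e_2(x)\in E_2$ and $e_3(x)\in E_3$. For $a\in\{\pm1\}^3$, write
\[
\pi(a)=a_1a_2a_3,\qquad \omega[x]=(\omega_{e_1(x)},\omega_{e_2(x)},\omega_{e_3(x)}),\qquad b_x(\omega)=\pi(\omega[x]).
\]

\begin{lemma}\label{lem:code}
The switches can be assigned so that, for a uniform key $\omega$ and all numbers $\tau_x\in[0,\tau]$,
\[
\E_\omega\prod_{x\in X}\big(1+\tau_xb_x(\omega)\big)\le1+\tau^2 .
\]
\end{lemma}

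\begin{proof}
The left side is a polynomial in the $\tau_x$ with coefficients in $\{0,1\}$. It therefore suffices to treat $\tau_x=\tau$ for all $x$.

Assign all switches independently and uniformly. Let $\bar\omega_1,\bar\omega_2,\bar\omega_3$ be the averages of $\omega$ over $E_1,E_2,E_3$. For fixed $\omega$, the mean of the product over assignments is
\[
(1+\tau\bar\omega_1\bar\omega_2\bar\omega_3)^m\le\exp(\alpha q^2\bar\omega_1\bar\omega_2\bar\omega_3).
\]
Each of the three independent averages satisfies $\E e^{tq\bar\omega}\le e^{t^2/2}$. With an independent $Z\sim\N(0,1)$ and $0\le u\le\frac12$, this gives
\[
\E e^{uq^2\bar\omega^2/2}=\E e^{\sqrt u\,Zq\bar\omega}\le\E e^{uZ^2/2}=(1-u)^{-1/2}\le1+u .
\]
Integrating over $\bar\omega_3$, then $\bar\omega_2$, then $\bar\omega_1$, we obtain
\[
\E\exp(\alpha q^2\bar\omega_1\bar\omega_2\bar\omega_3)\le\E\exp(\alpha^2q^2\bar\omega_1^2\bar\omega_2^2/2)\le1+\alpha^2\E\bar\omega_1^2=1+\tau^2 .
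\]
Some assignment does at least as well as the average.
\end{proof}

Fix such an assignment. The unknown data of a block are:
\begin{itemize}
\item a \emph{background} $\xi\in\R^X$;
\item distinct sites $h_1,\dots,h_q\in X$;
\item sign triples $a^1,\dots,a^q\in\{\pm1\}^3$.
\end{itemize}
The \emph{label} of a site $x$ is $\chi_x=\ell$ if $x=h_\ell$, and $\chi_x=0$ if $x$ is none of the $h_\ell$.

\paragraph{Rows.} The $8m$ rows are the pairs $(x,a)\in X\times\{\pm1\}^3$. We say that row $(x,a)$ \emph{contains} the three pairs $(e_1(x),a_1)$, $(e_2(x),a_2)$ and $(e_3(x),a_3)$. The \emph{target row} of stage $\ell$ is $(h_\ell,a^\ell)$. The base payoff in that stage is
\begin{equation}\label{eq:base}
f_\ell(x,a)=c\langle y_x,y_{h_\ell}\rangle+\pi(a)\xi_x=\Delta\one\{x=h_\ell\}+c\,g_{xh_\ell}+\pi(a)\xi_x .
\end{equation}

\paragraph{Columns.} There are $6q^2$ \emph{switch columns} $(e,\epsilon)\in E\times\{\pm1\}$ and $2m$ \emph{site columns} $(x',\epsilon)\in X\times\{\pm1\}$. Put $w_\ell(e,\epsilon)=0$ if the target row of stage $\ell$ contains $(e,\epsilon)$, and $w_\ell(e,\epsilon)=1$ otherwise. Define
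\begin{equation}\label{eq:penalty}
\begin{aligned}
\pen_\ell\big((x,a),(e,\epsilon)\big)&=D\,w_\ell(e,\epsilon)\,\one\{(x,a)\text{ contains }(e,\epsilon)\},\\
\pen_\ell\big((x,a),(x',\epsilon)\big)&=D\,\epsilon\,(\chi_{x'}-\ell)\,\one\{x=x'\}.
\end{aligned}
\end{equation}
The game played throughout stage $\ell$ is
\[
G_\ell(i,j)=f_\ell(i)-\pen_\ell(i,j).
\]
The target row has penalty zero in every column.

\paragraph{Linearity.} Consider the vector
\begin{equation}\label{eq:raw}
\vartheta=\Big(1,\ (\xi_x/\Delta)_{x\in X},\ (\chi_x/q)_{x\in X},\ (y_{h_\ell},w_\ell)_{\ell\in[q]}\Big).
\end{equation}
Its dimension is $1+2m+q(7q^2+q)\le10m$. By \eqref{eq:base} and \eqref{eq:penalty}, we have $G_\ell(i,j)=\langle\vartheta,\varphi_{\ell ij}\rangle$ for vectors $\varphi_{\ell ij}$ that do not depend on the unknown data. They satisfy
\begin{equation}\label{eq:norm}
\|\varphi_{\ell ij}\|^2\le\Delta^2+c^2(q+1)+2D^2q^2\le4D^2q^2=16\gamma q^{13}/R .
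\end{equation}
We will use only data in the set
\[
\mathcal G=\{\|\xi\|_\infty\le\Delta/4\},
\]
on which $\|\vartheta\|_\infty\le1$. For the analysis, however, the games and the opponent below are defined for every $\xi$.

\subsection{The Opponent's Algorithm}

The opponent maintains a set $A\subseteq X$ of \emph{live} sites; the other sites are \emph{retired}. He also maintains numbers $\hat\xi_x$ and $v_x$, which describe what a well-informed observer would know about $\xi_x$.

Using their values at the start of stage $\ell$, put
\[
\Gamma_\ell=\bigotimes_{x\in X}\N(\hat\xi_x,v_x).
\]
Using also $h_\ell$, define a law $\Lambda_\ell$ on triples $(\omega,J,\xi)$ as follows. Draw a uniform key $\omega$. Independently, draw $J_x$ uniformly from $\{0,1,2\}$ for each $x\in A$, and put $J_x=0$ for $x\notin A$. Given $(\omega,J)$, draw independent variables $\zeta_x$ and set $\xi_x$ according to
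\begin{equation}\label{eq:mask}
\zeta_x\sim\N(\hat\xi_x,\ v_x-c^2J_x),\qquad \xi_x=\zeta_x-c\,g_{xh_\ell}\,b_x(\omega)\,\one\{x\in A\}.
\end{equation}
Let $\tilde\Gamma_\ell$ be the marginal law of $\xi$ under $\Lambda_\ell$.

The shift in \eqref{eq:mask} cancels the trace $c\,g_{xh_\ell}$ in the row $(x,\omega[x])$, for each live $x$. The variables $J_x$ are chosen so that $\tilde\Gamma_\ell$ is very close to $\Gamma_\ell$.

\medskip
\noindent\textbf{Algorithm 1 (the opponent in one block).}
Start with $A=X$, $\hat\xi_x=0$ and $v_x=8c^2/\tau$. In stage $\ell=1,\dots,q$:
\begin{enumerate}
\item Draw $(\omega,J)$ from the conditional law of $\Lambda_\ell$ given the actual background $\xi$. For $x\in A$, update
\[
\hat\xi_x\leftarrow\hat\xi_x-c\,g_{xh_\ell}b_x(\omega),\qquad v_x\leftarrow v_x-c^2J_x .
\]
\item Obtain $\omega^*$ from $\omega$ by overwriting the three switches of $h_\ell$ so that $\omega^*[h_\ell]=a^\ell$. Let $\nu_\ell$ be uniform on the columns
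\[
\{(e,-\omega^*_e):e\in E\}\ \cup\ \{(x,\sign(\chi_x-\ell)):x\notin A,\ x\ne h_\ell\}.
\]
\item Play $\nu_\ell$ independently in each of the $R$ rounds. After a round with row $i=(x,a)$, column $j$ and payoff $r$, compute
\[
o=\pi(a)\big(r+\pen_\ell(i,j)-c\langle y_x,y_{h_\ell}\rangle\big),
\]
which is $\xi_x$ plus standard Gaussian noise. Update
\[
(\hat\xi_x,v_x)\leftarrow\Big(\frac{\hat\xi_x+v_xo}{1+v_x},\ \frac{v_x}{1+v_x}\Big).
\]
\item Retire $h_\ell$ if it is live. Then retire the set $Y_\ell=\{x\in A:v_x<4c^2/\tau\}$.
\end{enumerate}

Step 4 ensures that $c^2/v_x\le\tau/4$ for all live sites at the start of each stage. In particular, the variances in \eqref{eq:mask} are positive.

During stage $\ell$, call the rows $(x,\omega^*[x])$ with $x\in A\cup\{h_\ell\}$ \emph{open}, and all other rows \emph{closed}. The target row is open, and the set of open rows can be read from $\nu_\ell$.

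\subsection{Main Results}

\begin{theorem}\label{thm:main}
There are absolute constants $c_0>0$ and $n_0$ with the following property. Suppose that $n=\min\{n_1,n_2,S\}\ge n_0$ and $KT\ge S^6$. Then there is a fixed sequence of expert games such that, for every learner, some $\theta^*$ and some opponent give
\begin{equation}\label{eq:main}
S\mathcal R\ \ge\ c_0\min\big\{K\sqrt{nT},\ n^{1/6}\sqrt{SKT}\big\}.
\end{equation}
The instance is admissible, and $\|z^{(k)}_{ij}\|^2\le S^6/(4KT)$ for all $k,i,j$. In each episode, the opponent plays a single saddle-point strategy of the true game, which may be announced to the learner.
\end{theorem}

\begin{corollary}\label{cor:square}
If $n_1=n_2=S\ge n_0$, $K\ge S^{1/3}$ and $KT\ge S^6$, then the minimax regret is at least $c_0S^{2/3}\sqrt{KT}$. Consequently, for no $\varepsilon>0$ is there a general upper bound of the form $S^{2/3-\varepsilon}\sqrt{KT}\,\operatorname{polylog}(Sn_1n_2KT)$.
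\end{corollary}

\begin{corollary}\label{cor:exp3}
If $n_0\le n_1\le\min\{n_2,S\}$, $K\le S/n_1^{2/3}$ and $KT\ge S^6$, then the minimax regret is $K\sqrt{n_1T}$ up to logarithmic factors. This rate is attained by restarting \texttt{Exp3}, on clipped payoffs, in every episode.
\end{corollary}

\begin{remark}
Admissibility implies Assumption 1 of \cite{panzhu} with $B=1$, and also their Assumption 2(a). Their Assumption 2(b) requires $\det V_k/\det V_{k-1}\le\kappa$, where $V_k$ is $\lambda I$ plus the sum of $zz^\top$ over the entries played in the first $k$ episodes. For $\lambda=1$, this ratio is at most $\exp(T\max\|z\|^2)$. If $K\ge S^6$, our instances therefore satisfy it with $\kappa=\exp(1/4)$, whatever the players do. So the lower bound persists under all the assumptions of \cite{panzhu}.
\end{remark}

\subsection{Regret Analysis}

\subsubsection{Technical Lemmas}

For a row $i$, write $\gap_\ell(i)=\val(G_\ell)-(G_\ell\nu_\ell)_i$.

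\begin{lemma}[Value and gaps]\label{lem:value}
On $\mathcal G$, we have $\val(G_\ell)=f_\ell(h_\ell,a^\ell)$, and $\nu_\ell$ is a saddle-point strategy. Every open row other than the target has gap at least $\Delta/2$. Every closed row has gap at least $q\Delta/2$.
\end{lemma}

\begin{proof}
Let $f^*=f_\ell(h_\ell,a^\ell)$. The target row earns $f^*$ in every column, so $\val(G_\ell)\ge f^*$. By \eqref{eq:base}, on $\mathcal G$,
\[
f_\ell(x,a)\le f^*-\Delta/2\quad(x\ne h_\ell),\qquad f_\ell(h_\ell,a)\le f^*+\Delta/2 .
\]
On the support of $\nu_\ell$, all penalties are nonnegative, and they vanish on open rows.

A closed row either contains some pair $(e,-\omega^*_e)$ or belongs to a retired site other than $h_\ell$. In either case, some column in the support penalizes it by at least $D$. The support has at most $3q^2+m\le2m$ columns, so the mean penalty is at least $q\Delta$. A closed row therefore earns at most $f^*+\Delta/2-q\Delta\le f^*-q\Delta/2$ against $\nu_\ell$.

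Thus no row earns more than $f^*$ against $\nu_\ell$, and all the claims follow.
\end{proof}

\begin{lemma}[Few sites retire]\label{lem:retire}
In every run of Algorithm 1, $\sum_\ell|Y_\ell|\le m/4$. In particular, $|A|\ge m/2$ at all times.
\end{lemma}

\begin{proof}
Put $u_x=c^2/v_x$. Initially $u_x=\tau/8$, and a site enters some $Y_\ell$ only if $u_x>\tau/4$. At a live site, Step 1 increases $u_x$ by at most
\[
\frac{u_x}{1-2u_x}-u_x\le4u_x^2\le\tau^2/4 .
\]
Over $q$ stages, these increases total at most $\alpha\tau/4\le\tau/16$. A site in some $Y_\ell$ must therefore have received more than $\tau/16$ from Step 3.

Each round adds $c^2$ to exactly one $u_x$, for a total of $qRc^2=\gamma q^2$. Hence $\sum_\ell|Y_\ell|\le16\gamma q^2/\tau=m/4$. At most $q\le m/4$ further sites are retired as targets.
\end{proof}

\begin{lemma}[Soft covering]\label{lem:cover}
At the start of every stage, $d_{\mathrm{TV}}(\tilde\Gamma_\ell,\Gamma_\ell)\le\tau$.
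\end{lemma}

\begin{proof}
The retired coordinates form the same independent factor in both laws. For $x\in A$, put $u_x=c^2/v_x\le\tau/4$ and change variables to $U_x=-g_{xh_\ell}(\xi_x-\hat\xi_x)/\sqrt{v_x}$. Under $\Gamma_\ell$, the vector $U$ is standard Gaussian. Under $\tilde\Gamma_\ell$, it has the representation
\[
U_x=\sqrt{u_x}\,b_x(\omega)+\sqrt{1-u_xJ_x}\,Z_x ,
\]
with independent standard Gaussian $Z_x$.

\emph{One coordinate.} For $0<u\le\frac14$ and $b=\pm1$, let $L_{u,b}$ be the density of $U=\sqrt u\,b+\sqrt{1-uJ}\,Z$ with respect to $\N(0,1)$, where $J$ is uniform on $\{0,1,2\}$. Norms and inner products below are in $L^2(\N(0,1))$. If $\rho^2\le\frac14$ and $\frac12\le v\le1$, the density of $\N(\rho,v)$ has squared norm
\[
\frac{\exp(\rho^2/(2-v))}{\sqrt{v(2-v)}}\le\sqrt{4/3}\,\exp(1/4)<2 .
\]
By convexity, $\|L_{u,b}\|^2\le2$.

Define coefficients $\psi_p$ by
\[
\Psi(t)=e^t\,\frac{1+e^{-t^2/2}+e^{-t^2}}3=\sum_{p\ge0}\psi_pt^p .
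\]
Then $\E e^{tU-t^2/2}=\Psi(\sqrt u\,bt)$. The Hermite polynomials satisfy $e^{tz-t^2/2}=\sum_p\mathrm{He}_p(z)t^p/p!$ and $\|\mathrm{He}_p\|^2=p!$. Thus $\E\,\mathrm{He}_p(U)=p!\,\psi_p(\sqrt u\,b)^p$, and Parseval's identity gives
\begin{equation}\label{eq:parseval}
\langle L_{u,b},L_{u,b'}\rangle=\sum_{p\ge0}p!\,\psi_p^2\,(ubb')^p .
\end{equation}
Since $\psi_0=1$, taking $u=\frac14$ and $b=b'$ shows that $\sum_{p\ge1}p!\,\psi_p^2\,4^{-p}\le1$. The even part of $\Psi$ is
\[
\Big(1+\frac{t^2}2+\frac{t^4}{24}+\mathcal O(t^6)\Big)\Big(1-\frac{t^2}2+\frac{5t^4}{24}+\mathcal O(t^6)\Big)=1+\mathcal O(t^6),
\]
so $\psi_2=\psi_4=0$. Splitting \eqref{eq:parseval} into even and odd terms, we can therefore write
\[
\langle L_{u,b},L_{u,b'}\rangle=C(u)\big(1+\sigma(u)bb'\big),\qquad 1\le C(u)\le1+(4u)^6,\qquad 0\le\sigma(u)\le4u .
\]

\emph{All coordinates.} Let $\omega,\omega'$ be independent uniform keys. Their coordinatewise product is uniform, and $b_x(\omega)b_x(\omega')=b_x(\omega\omega')$. By Lemma~\ref{lem:code},
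\begin{align*}
1+\chi^2(\tilde\Gamma_\ell\|\Gamma_\ell)
&=\E_{\omega,\omega'}\prod_{x\in A}\langle L_{u_x,b_x(\omega)},L_{u_x,b_x(\omega')}\rangle\\
&=\Big(\prod_{x\in A}C(u_x)\Big)\,\E_\omega\prod_{x\in A}\big(1+\sigma(u_x)b_x(\omega)\big)\\
&\le(1+\tau^6)^m(1+\tau^2)\le\exp(2\tau^2)\le1+4\tau^2 .
\end{align*}
Here we used $m\tau^4\le1$. The inequality $d_{\mathrm{TV}}\le\frac12\sqrt{\chi^2}$ finishes the proof.
\end{proof}

We now randomize the unknown data. Independently, let $\xi\sim\N(0,(8c^2/\tau)I)$, let $(h_1,\dots,h_q)$ be a uniform sequence of distinct sites, and let the $a^\ell$ be independent and uniform. Fix a deterministic learner who is told $\nu_\ell$ at the start of stage $\ell$. Write $\PP$ for the law of her play against Algorithm 1. A union bound gives
\begin{equation}\label{eq:good}
\PP(\mathcal G^c)\le2q^3\exp(-\alpha q/256)\le1/128 ,
\end{equation}
because $q\ge2^{21}$.

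We compare $\PP$ with an auxiliary experiment $\QQ$. It differs in one respect: immediately before Step 1 of each stage $\ell$, the background is replaced by a fresh draw from $\tilde\Gamma_\ell$. This experiment is used only in the analysis. Under $\PP$, the background never changes.

Let $\mathcal F_\ell$ be the \emph{record} at the start of stage $\ell$. It consists of the target rows, the draws $(\omega,J)$, the actions and the payoffs of all earlier stages, together with the labels of all retired sites. It determines $A$, $\hat\xi$, $v$ and everything the learner has seen.

\begin{lemma}[Comparison]\label{lem:compare}
Under $\QQ$, just before the replacement in stage $\ell$, the following are conditionally independent given $\mathcal F_\ell$:
\begin{enumerate}
\item[(a)] the background, which has law $\Gamma_\ell$;
\item[(b)] the sequence $(h_1,\dots,h_q)$, which is uniform among sequences of distinct sites that agree with the recorded labels;
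\item[(c)] the sequence $(a^\ell,\dots,a^q)$, which is uniform.
\end{enumerate}
Moreover, the laws of the final record $\mathcal F_{q+1}$ under $\PP$ and $\QQ$ are within total variation distance $\alpha$.
\end{lemma}

\begin{proof}
The first claim holds for $\ell=1$. Assume it for $\ell$, and condition also on $(h_\ell,a^\ell)$. After the replacement and the draw in Step 1, the triple $(\omega,J,\xi)$ has law $\Lambda_\ell$ and is independent of the later targets. Given $(\omega,J)$, the background is thus a product Gaussian with the parameters computed in Step 1.

The strategy $\nu_\ell$ and all penalties on its support are determined by $(\mathcal F_\ell,h_\ell,a^\ell,\omega)$. This holds because site columns are used only for retired sites. As a function of the remaining unknowns, the likelihood of the actions and payoffs in the stage is therefore proportional to
\[
\prod_t\exp\big(-(o_t-\xi_{x_t})^2/2\big),
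\]
where $x_t$ is the site played in round $t$. It does not involve the later targets, and Step 3 is the exact Gaussian posterior update.

Finally, the sites retired in Step 4 are determined by what we have already conditioned on. Recording their labels only restricts the uniform law in (b). This completes the induction.

For the second claim, take as the state the record, the current background and all target rows. The two experiments start from the same law. By the first claim and Lemma~\ref{lem:cover}, each replacement changes the law of the state under $\QQ$ by at most $\tau$ in total variation. Steps 1--4 then apply the same Markov kernel in both experiments, which cannot increase their distance. After $q$ stages, the distance is at most $q\tau=\alpha$.
\end{proof}

\begin{lemma}[Regret of one stage]\label{lem:stage}
For every $\ell\in[q]$,
\[
\E_\PP\Big[\sum_{t\text{ in stage }\ell}\gap_\ell(i_t)\ \Big|\ \mathcal G\Big]\ge\frac{R\Delta}{256}=\frac{\sqrt{\gamma mR}}{256}.
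\]
\end{lemma}

\begin{proof}
Let $A$ be the live set during stage $\ell$, and let $\omega$ be the key drawn in that stage. Call the stage \emph{concealed} if $h_\ell\in A$ and $\omega[h_\ell]=a^\ell$. We work under $\QQ$ until the last step.

\emph{The stage is concealed with probability at least $1/16$.} Consider an earlier stage $\ell'$, just before the labels of $Y_{\ell'}$ are recorded. By the proof of Lemma~\ref{lem:compare}, if $h_\ell$ is still live, then it is conditionally uniform on the live sites. There are at least $m/2$ of them. Since the target sites are distinct, Lemma~\ref{lem:retire} gives
\[
\QQ(h_\ell\notin A)\le\frac2m\sum_{\ell'<\ell}\E_\QQ|Y_{\ell'}|\le\frac12 .
\]
Now fix a record $\mathcal F_\ell$ in which no retired site has label $\ell$. Define $\zeta$ from the replaced background and the key by the second equation in \eqref{eq:mask}. Under $\Lambda_\ell$, the law of $(\omega,J,\zeta)$ does not depend on $h_\ell$. Hence $h_\ell$, $a^\ell$ and $(\omega,J,\zeta)$ are conditionally independent, and $h_\ell$ is uniform on $A$. The event $a^\ell=\omega[h_\ell]$ has probability $1/8$ for every value of $(h_\ell,\omega,J,\zeta)$. This proves the bound $1/16$.

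\emph{A concealed target is hard to find.} Condition on $\mathcal F_\ell$, on $(\omega,J,\zeta)$, and on the stage being concealed. By the previous paragraph, $h_\ell$ remains uniform on $A$. Since $\omega^*=\omega$, the strategy $\nu_\ell$, the penalties on its support and the set of open rows do not depend on $h_\ell$. When $h_\ell=h$, equations \eqref{eq:base} and \eqref{eq:mask} give
\begin{equation}\label{eq:cancel}
f_\ell(x,a)=\pi(a)\zeta_x+\Delta\one\{x=h\}+c\,g_{xh}\big(1-\pi(a)b_x(\omega)\one\{x\in A\}\big).
\end{equation}
The last term is zero on open rows and at most $2c$ in absolute value on closed rows.

Let $W=\lceil R/q\rceil\le2R/q$. Stop the stage after the $W$-th play of a closed row, or at its end if that comes first. Let $Q_h$ be the conditional law of the stopped observations given $h_\ell=h$. Let $Q_0$ be their law when $f_\ell(x,a)$ is replaced by $\pi(a)\zeta_x$. Write $N_h$ for the number of plays at site $h$ up to stopping. The chain rule for relative entropy and \eqref{eq:cancel} give
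\[
\mathrm{KL}(Q_0\|Q_h)\le\frac12\E_{Q_0}\sum_t\big(\Delta\one\{x_t=h\}+2c\one\{i_t\text{ closed}\}\big)^2\le\Delta^2\E_{Q_0}N_h+4c^2W .
\]
The average of this bound over $h\in A$ is at most $2\Delta^2R/m+8c^2R/q=10\gamma$.

Let $B_h$ be the event that the stage has fewer than $W$ closed plays and more than $R/2$ plays at site $h$. These events are disjoint, and the stopped observations determine them. By the inequalities of Pinsker and Jensen,
\[
\frac1{|A|}\sum_{h\in A}Q_h(B_h)\le\frac1{|A|}+\sqrt{5\gamma}\le\frac12 .
\]

\emph{Return to the true experiment.} Let $F$ be the event that the stage is concealed and $B_{h_\ell}$ fails. We have shown that $\QQ(F)\ge1/32$. The final record determines $F$, so Lemma~\ref{lem:compare} and \eqref{eq:good} yield
\[
\PP(F\mid\mathcal G)\ge\PP(F\cap\mathcal G)\ge\frac1{32}-\frac1{128}-\frac1{128}=\frac1{64}.
\]
On $\mathcal G$ all gaps are nonnegative. On $F\cap\mathcal G$, Lemma~\ref{lem:value} shows that their sum is at least $\min\{Wq\Delta/2,\ R\Delta/4\}=R\Delta/4$.
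\end{proof}

\subsubsection{The Proof of Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $n_0=20\cdot2^{63}$, and let $q$ be the largest power of two with $20q^3\le n$. Then $q\ge2^{21}$ and $m>n/160$. Put
\[
\Phi=\min\Big\{K,\ q\Big\lfloor\frac S{20m}\Big\rfloor\Big\},\qquad R=T\Big\lfloor\frac K\Phi\Big\rfloor .
\]
These satisfy
\begin{equation}\label{eq:length}
R\ge\frac{KT}{2\Phi}\ge\frac{10q^2KT}S\ge q .
\end{equation}
We play $\Phi$ stages, each consisting of $\lfloor K/\Phi\rfloor$ episodes. They are grouped into at most $\lfloor S/(20m)\rfloor$ blocks, of which the last may be incomplete. Each block has its own unknown data, and the opponent runs Algorithm 1 separately in each block. In any remaining episodes, all expert games are zero and the opponent plays the first column.

The stage games have $8m\le n_1$ rows and $6q^2+2m\le n_2$ columns. We duplicate rows and columns to reach size $n_1\times n_2$. This changes neither the value nor what the learner can achieve.

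\emph{The expert games.} Concatenate the vectors \eqref{eq:raw} of all blocks into one vector $\vartheta$, of dimension at most $S/2$. Extend each $\varphi=\varphi_{\ell ij}$ by zeros outside its block, and let $\varphi^+,\varphi^-$ be its positive and negative parts. Padding with zeros to dimension $S$, set
\begin{equation}\label{eq:experts}
\theta^*=S^{-1/2}(\vartheta,-\vartheta),\qquad z=S^{1/2}(\varphi^+,\varphi^-).
\end{equation}
Then $\langle\theta^*,z\rangle=G_\ell(i,j)$. The vectors $z$ are nonnegative and do not depend on the unknown data. By \eqref{eq:norm}, \eqref{eq:length} and $q^{11}\le S^4$,
\[
\|z\|^2\le\frac{16\gamma Sq^{13}}R\le\frac{1.6\,\gamma S^2q^{11}}{KT}\le\frac{S^6}{4KT}\le\frac14 .
\]
They therefore define a fixed sequence of expert games with entries in $[0,1]$. If the data of every block lie in $\mathcal G$, then $\|\theta^*\|\le1$ and the instance is admissible. By Lemma~\ref{lem:value}, the opponent then plays only saddle-point strategies. He can run Algorithm 1 because $\theta^*$ determines the data of every block.

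\emph{The regret.} Draw the data of the blocks independently from the prior above, each conditioned on $\mathcal G$. Given her random seed and the play in earlier blocks, the learner is deterministic in the current block, and its data still have this conditioned prior. In each round, the column is drawn from $\nu_\ell$ independently of the row. The expected regret of the round is thus $\E\gap_\ell(i_t)$. Lemma~\ref{lem:stage} and \eqref{eq:length} show that the average of $S\mathcal R$ over the prior is at least
\[
\frac{\Phi\sqrt{\gamma mR}}{256}\ge\frac1{256}\sqrt{\frac{\gamma\,m\Phi\,KT}2}.
\]
Finally, $m\Phi\ge\min\{mK,\ qS/40\}$, with $m>n/160$ and $q>(n/160)^{1/3}$. Hence the average satisfies \eqref{eq:main} for an absolute constant $c_0$. Some fixed $\theta^*$ gives at least the average.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:square}]
For $n=S$ and $K\ge S^{1/3}$, the second term in \eqref{eq:main} is the smaller one. For the last claim, take $K=S^6$ and $T=1$, and let $S\to\infty$.
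\end{proof}

\subsection{Optimality of the Adversarial Algorithm}

We use the following standard guarantee \cite{auer}, in the form given in \cite[Theorem 3.1]{bubeck}. Suppose that reward vectors in $[0,1]^{n_1}$ are chosen for $T$ rounds, possibly in response to past play. Then the expected total reward of \texttt{Exp3} is at least the expected total reward of any fixed arm minus $\sqrt{2n_1T\ln n_1}$.

\begin{proof}[Proof of Corollary~\ref{cor:exp3}]
Here $n=n_1$, and the condition $K\le S/n^{2/3}$ makes the first term in \eqref{eq:main} the smaller one. This gives the lower bound.

For the upper bound, clip each payoff to $[-\varrho,\varrho]$, where $\varrho=1+2\sqrt{\ln T}$. The means lie in $[-\frac12,\frac12]$, so clipping changes each of them by $\mathcal O(1/T)$. Rescale to $[0,1]$ and run \texttt{Exp3} for one episode. Average its guarantee over rows, with weights given by a maximin strategy of the true game. That strategy earns at least the value against every column. The regret of the episode is therefore $\mathcal O(\varrho\sqrt{n_1T\ln n_1})$, and we sum over episodes.
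\end{proof}

In this range, the expert games and the observations of the opponent together improve the worst-case regret by at most a logarithmic factor.

\section{CASE STUDY}\label{sec:case}

Pan and Zhu illustrate their model with honeypot allocation. Consider a simpler defender who has a fixed list $\mathcal Z\subset\R^d$ of configurations. In each of $N$ rounds she is shown the subset that is currently available. She picks $z$ from it and receives $\langle\theta^*,z\rangle$ plus standard Gaussian noise. Her regret is measured against the best available configuration in each round.

If availability is fixed in advance, the regret can be kept to $\sqrt{dN}$ times logarithms of $|\mathcal Z|$ and $N$ \cite{chu,li}. An attacker who controls only availability can force polynomially more.

\begin{corollary}\label{cor:list}
There is an absolute constant $c_1>0$ with the following property. For $d\ge n_0$ and $N\ge d^{7/3}$, there is a list $\mathcal Z$ of at most $d^{4/3}$ vectors in the unit ball of $\R^d$ such that every learner has expected regret at least $c_1d^{2/3}\sqrt N$ for some $\|\theta^*\|\le1$ and some availability rule. The learner may know $\mathcal Z$. The rule is randomized and depends on $\theta^*$ and past play.
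\end{corollary}

\begin{proof}
Let $q$ be the largest power of two with $20q^3\le d$. Use one block with $R=\lfloor N/q\rfloor\ge q$. Let $\mathcal Z$ consist of the coefficient vectors of the base payoffs $f_\ell(x,a)$, scaled as in \eqref{eq:experts} with $S=d$. There are at most $8q^4\le d^{4/3}$ of them. Their squared norms are at most $2d\Delta^2\le4\gamma dq^4/N\le1$.

In stage $\ell$, run Algorithm 1 and make the vectors of the open rows available. In any remaining rounds, offer a single vector. Since $\nu_\ell$ determines the open rows, a learner for this problem defines a learner for the game who plays only open rows. These rows carry no penalty against $\nu_\ell$, and on $\mathcal G$ the target is the best of them. The two regrets therefore coincide. Lemma~\ref{lem:stage} gives the lower bound $q\sqrt{\gamma mR}/256=\Omega(q^2\sqrt N)=\Omega(d^{2/3}\sqrt N)$.
\end{proof}

Jin's upper bound \cite{jin} applies to this problem and gives $\tilde{\mathcal O}(d^{3/4}\sqrt N)$. For fixed lists of polynomial size, the optimal exponent of $d$ thus lies between $2/3$ and $3/4$.

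\section{CONCLUSIONS AND FUTURE WORKS}\label{sec:end}

\subsection{Conclusions}

For long horizons, the factor $S$ in the regret bound of \texttt{OFULinMat} cannot be reduced below $S^{2/3}$ by any algorithm. This holds already for $S\times S$ expert games that are known in advance, and for an observed opponent who plays only saddle-point strategies. Games of polynomial size are therefore polynomially harder than their one-column counterparts. In the range of Corollary~\ref{cor:exp3}, the lower bound determines the minimax regret up to logarithms.

\subsection{Future Works}

We have not proved a matching upper bound when $K$ is much larger than $S/n^{2/3}$, and we do not know whether $2/3$ is the optimal exponent there. The condition $KT\ge S^6$ serves to keep the penalties bounded, and we do not claim that it is necessary. Finally, our separation grows with the number of columns. It leaves open whether regret $\sqrt{SKT}$, up to logarithms, is attainable when the opponent has only two actions.

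\begin{thebibliography}{99}

\bibitem{panzhu} Y. Pan and Q. Zhu. Efficient episodic learning of nonstationary and unknown zero-sum games using expert game ensembles. arXiv:2107.13632, 2021.

\bibitem{dani} V. Dani, T. P. Hayes and S. M. Kakade. Stochastic linear optimization under bandit feedback. In \emph{COLT}, 2008.

\bibitem{chu} W. Chu, L. Li, L. Reyzin and R. E. Schapire. Contextual bandits with linear payoff functions. In \emph{AISTATS}, 2011.

\bibitem{li} Y. Li, Y. Wang and Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. In \emph{COLT}, 2019.

\bibitem{odonoghue} B. O'Donoghue, T. Lattimore and I. Osband. Matrix games with bandit feedback. In \emph{UAI}, 2021.

\bibitem{ito} S. Ito, H. Luo, A. Maiti, T. Tsuchiya and Y. Wu. Adversarial learning in games with bandit feedback: logarithmic pure-strategy maximin regret. arXiv:2602.06348, 2026.

\bibitem{zhang} Y. Zhang. Polylogarithmic Nash regret in matrix games with bandit feedback. arXiv:2609.34812, 2026.

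\bibitem{khamaru} K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey and M. J. Wainwright. Near-optimal inference in adaptive linear regression. arXiv:2107.02266, 2021.

\bibitem{lin} L. Lin, M. Ying, S. Ghosh, K. Khamaru and C.-H. Zhang. Statistical limits of adaptive linear models: low-dimensional estimation and inference. arXiv:2310.00532, 2023.

\bibitem{jin} T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

\bibitem{du} S. S. Du, S. M. Kakade, R. Wang and L. F. Yang. Is a good representation sufficient for sample efficient reinforcement learning? In \emph{ICLR}, 2020.

\bibitem{lsw} T. Lattimore, C. Szepesv\'ari and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. In \emph{ICML}, 2020.

\bibitem{wocjan} P. Wocjan and T. Beth. New construction of mutually unbiased bases in square dimensions. \emph{Quantum Information and Computation}, 5(2), 2005.

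\bibitem{fickus} M. Fickus, D. G. Mixon and J. C. Tremain. Steiner equiangular tight frames. \emph{Linear Algebra and its Applications}, 436(5), 2012.

\bibitem{wyner} A. D. Wyner. The common information of two dependent random variables. \emph{IEEE Transactions on Information Theory}, 21(2), 1975.

\bibitem{cuff} P. Cuff. Distributed channel synthesis. \emph{IEEE Transactions on Information Theory}, 59(11), 2013.

\bibitem{auer} P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1), 2002.

\bibitem{bubeck} S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. \emph{Foundations and Trends in Machine Learning}, 5(1), 2012.

\end{thebibliography}

\end{document}
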